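# Tight multi-pass space bounds for $k$-median with centers from the stream, in doubling and Euclidean metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to $(1+\varepsilon)$-approximate $k$-median in a data stream, when $k\ge2$, $\varepsilon$ is small, and the centers must be points of the stream. In doubling dimension $D$, Badin's two-pass coreset construction solves the problem with $O(k(C/\varepsilon)^D\log^2 n)$ words. We prove that every randomized $p$-pass algorithm needs $\Omega(k(c/\varepsilon)^D/p)$ bits, where $c$ and $C$ are absolute constants. So no constant number of passes improves the exponent.

In Euclidean space of fixed dimension $d\ge2$, the exponent can be halved, and no more. Two passes and $O(k\varepsilon^{-d/2}\operatorname{polylog}n)$ words suffice, while $p$ passes require $\Omega(k\varepsilon^{-d/2}/p)$ bits. Our bounds concern memory and not running time.

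# Chapter 1. Introduction

A streaming algorithm for $k$-median has two tasks. It must remember enough to evaluate solutions, and it must have good centers available at the end. When the centers must be input points, the second task requires memory of its own.

Badin's thesis [2] builds a summary in two passes. It computes a rough solution with PLS+ [5], then refines it with a streaming version of `CoverWithBalls` [16]. The summary performs both tasks, but its size contains a factor $(O(1)/\varepsilon)^D$, where $D$ is the doubling dimension. Sampling can perform the first task with a linear dependence on $D$, so one may hope that a different summary, or a few more passes, would remove this factor. We determine how much of it can be removed.

## 1.1 Previous work

Har-Peled and Mazumdar [13] gave coresets of size $O(k\varepsilon^{-d}\log n)$ in $\mathbb R^d$. They also constructed a subset of the input, of size $O(k^2\varepsilon^{-2d}\log^2n)$, that contains near-optimal centers. Mazzetto, Pietracaprina and Pucci [16] obtained both properties in doubling metrics, with centers restricted to the input. The two-pass algorithm of [2] has exponent $D$, and exponent $d$ when analyzed in $\mathbb R^d$. We know of no smaller exponent for this problem.

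Bhattacharya, Freund and Jaiswal [3] showed that summaries which move the points by only $\varepsilon$ times the optimum, as that of [2] does, can require exponential size. This leaves other summaries open. Indeed, coresets that only preserve costs have size $\tilde O(kD\varepsilon^{-2})$ [10], which is tight for large $D$ [9]; see [14] for recent extensions. With unrestricted Euclidean centers, one pass and $\tilde O(dk\operatorname{poly}(1/\varepsilon))$ words suffice [20].

The closest streaming lower bounds are those of Braverman, Lang, Levin and Rudoy [4] and of Charikar and Waingarten [7]. They establish a barrier at factor 2, for one pass and unbounded dimension. For $k=1$, a second pass removes the barrier: one compares every point against a sample of size $O(\varepsilon^{-2}\log n)$, following Indyk [15]; see also [7]. Our assumption $k\ge2$ is therefore necessary.

## 1.2 Summary of contributions

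For $k\ge2$, sufficiently small $\varepsilon$, and centers taken from the stream, we obtain the following bounds.

| Metric | Two passes suffice with (words) | $p$ passes require (bits) |
|---|---|---|
| Doubling dimension $D\ge1$ | $O(k(C/\varepsilon)^D\log^2n)$, from [2, 16] | $\Omega(k(10^{-6}/\varepsilon)^D/p)$, Theorem 3 |
| $\mathbb R^d$, fixed $d\ge2$ | $O(k\varepsilon^{-d/2}\log^{d/2+2}n)$, Theorem 8 | $\Omega(k\varepsilon^{-d/2}/p)$, Theorem 12 |

For constant $p\ge2$, the first row is tight up to $2^{O(D)}$ and logarithmic factors. The second is tight up to logarithmic factors.

The Euclidean algorithm lifts the points to the graph of a convex cost function and keeps approximately extreme points of the graph. The Euclidean lower bound constructs a 2-median instance with a $d$-dimensional family of equally good pairs of centers. The rotations of a symmetric instance would supply only $d-1$ dimensions.

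The lower bounds do not apply when any point of a known ambient space may be a center, a variant that the definition in [2] also allows.

## 1.3 Structure of this paper

Chapter 2 fixes the model. Section 3.1 gives the reduction behind both lower bounds, and Section 3.2 treats doubling metrics. Sections 3.3 and 3.4 prove the Euclidean upper and lower bounds. Chapter 4 lists the questions that remain.

# Chapter 2. Preliminary notions

The input is a multiset $X$ of $n$ points in a metric space with distance $\delta$. For a weighted set $Y$, write
$$\nu_Y(S)=\sum_{y\in Y}w(y)\,\delta(y,S).$$
A **solution** is a set $S\subseteq X$ with $|S|\le k$, and $\mathrm{opt}$ is the least value of $\nu_X(S)$ over solutions. Moving each center to its nearest point of $Y$ at most doubles $\nu_Y$.

**Definition** (Doubling dimension). *A metric has doubling dimension at most $D$ if each ball is contained in a union of $2^D$ balls of half the radius.*

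An algorithm knows $n,k,\varepsilon$. On every stream it must return, with probability at least $2/3$, a solution of cost at most $(1+\varepsilon)\mathrm{opt}$. In upper bounds, a word holds a point or a number. In lower bounds, we count only the bits retained between stream items. The hard streams use a fixed finite set of points, whose distances the algorithm may know in advance.

We use the following form of the **set disjointness** bound [19]. Alice and Bob hold subsets of $[M]$ with at most one common element. Deciding whether they intersect, with public randomness and error at most $1/3$, requires $\Omega(M)$ bits of communication.

In $\mathbb R^d$, constants may depend on $d$. For $c\ne y$, the inequality of arithmetic and geometric means gives
$$|a-y|\le |c-y|+\Big\langle \frac{c-y}{|c-y|},a-c\Big\rangle+\frac{|a-c|^2}{2|c-y|}.\tag{1}$$

# Chapter 3. Space bounds for $k$-median clustering

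## 3.1 From gadgets to lower bounds

### 3.1.1 Problem definition

Both lower bounds use many possible centers, each of which is good only together with its own partner.

**Definition** (Gadget). *An $(m,\gamma)$-gadget consists of a finite set $Z$ of clients with positive real weights, and $2m$ further distinct points $a_1,b_1,\dots,a_m,b_m$, called candidates. For some number $V$:*

- *(G1) $\nu_Z(\{a_i,b_i\})\le V$ for every $i$;*
- *(G2) every other nonempty set of at most two gadget points costs at least $V+\gamma$;*
- *(G3) some pair of clients costs at most $1$, and every single gadget point costs at least $2$.*

In particular, $V+\gamma\le1$. Let $\Delta$ be the diameter of the gadget.

### 3.1.2 Analysis

**Lemma 1.** *Let $g=\lfloor k/2\rfloor\ge1$. Suppose a metric contains $g$ copies of an $(m,\gamma)$-gadget and one extra point, at mutual distances at least $\max\{\Delta,3/w(Z),2g\}$. If $\varepsilon\le\gamma/16$ and $m$ exceeds an absolute constant, every $p$-pass algorithm needs $\Omega(km/p)$ bits. The hard streams have length $O(k(Nw(Z)+N+|Z|+m))$, where $N=\lceil16(|Z|+2m)\Delta/\gamma\rceil$.*

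*Proof.* Let Alice and Bob hold subsets of the slots $[g]\times[m]$. For each slot $(t,i)$, Alice streams the point $a_i$ of copy $t$ if she holds the slot, and a fixed client of that copy otherwise. Bob does the same with $b_i$. Each client $z$ is streamed $\lceil Nw(z)\rceil$ more times. If $k$ is odd, the extra point is streamed $N$ times.

Call a copy *matched* if both players hold one of its slots. Let $o_t\le1$ be the least value of $\nu_Z$ attained by at most two streamed points of copy $t$. By the choice of $N$,
$$\mathrm{opt}\le N\Big(\sum_t o_t+\frac{g\gamma}{16}\Big),\qquad (1+\varepsilon)\mathrm{opt}\le N\Big(\sum_t o_t+\frac{g\gamma}{4}\Big)<2gN.$$

Consider a $(1+\varepsilon)$-approximate solution. It contains the extra point if $k$ is odd, so it has at most $2g$ centers in the copies. Let $j_t$ be its number of centers in copy $t$, and let $c_t$ be the cost of that copy's clients under the weights $w$. Call the copy *solved* if its centers are exactly some pair $\{a_i,b_i\}$. Then
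$$c_t+(j_t-2)\ge o_t+\gamma\cdot\mathbf 1[t\text{ is matched and not solved}].$$
For $j_t=2$, this follows from (G1) and (G2). Otherwise the right side is at most 1 and the left side is at least 1, since $c_t\ge3$ when $j_t=0$ and $c_t\ge2$ when $j_t=1$. The solution costs at least $N\sum_t c_t$. Summing over $t$ shows that at most $g/4$ matched copies are unsolved.

Now take a disjointness instance with $M=gm-g+1$. The players add $g-1$ new common elements and map the enlarged universe to the slots by a public random bijection. They simulate the algorithm by exchanging its memory at most $2p$ times.

Suppose the original sets intersect. The $g$ common slots are then a uniformly random set, so each copy is unmatched with probability at most $(1-1/g)^g\le1/e$. The expected number of copies solved by a successful run is thus at least
$$\tfrac23\big(1-\tfrac1e-\tfrac14\big)g>g/4.$$
Given the permuted sets, the original common element is uniform among the $g$ common slots. So with probability more than $1/4$, the run succeeds and outputs both candidates of its slot.

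If the output contains both candidates of a slot that was not added, the players check one such slot using $O(\log M)$ bits. They accept only if it is common. Disjoint inputs are never accepted, and four repetitions give error below $1/3$. Memory $s$ therefore satisfies $8ps+O(\log M)=\Omega(M)$. ∎

## 3.2 Doubling metrics

### 3.2.1 Description

The gadget encodes complementary sets, an idea familiar from lower bounds for maximum coverage [17]. The encoding perturbs distances by so little that it does not affect the doubling dimension.

Fix $h\ge2$ and put $\eta=2^{-h}$. Read each word of $T=\{0,1\}^{Dh}$ as $h$ blocks of $D$ bits. If distinct words $i,j$ share exactly $r$ initial blocks, set $u(i,j)=2^{-r-1}$. This is an ultrametric with nonzero distances in $[\eta,1/2]$.

The candidates are $a_i,b_i$ for $i\in T\setminus\{0\}$. The clients are $c_t$ for $t\in T$, with total weight $1/250$ spread uniformly, and six *leaves* $x_r,x'_r$ ($r=1,2,3$) of weight 1. Take the shortest-path metric of the following graph, with inner products modulo 2.

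| Edges | Length |
|---|---|
| $a_ia_j,\ b_ib_j,\ c_ic_j$ | $u(i,j)$ |
| $a_ix_r,\ b_ix'_r$ | $l_r$, where $(l_1,l_2,l_3)=(1,2,6)$ |
| $a_ib_j$ | $100$ |
| $a_ic_t$ | $250+\eta\langle i,t\rangle$ |
| $b_jc_t$ | $250+\eta(1-\langle j,t\rangle)$ |

Every edge is a shortest path. For the last two rows, any other path has one edge of length at least 250 and another of length at least $\eta$. The remaining rows are immediate. The diameter is less than 257.

### 3.2.2 Analysis

**Lemma 2.** *Suppose a finite metric can be split recursively down to singletons, with at most $2^D$ parts per split. Suppose that in each split, the distance between different parts is at least twice the diameter of every part. Then every subset has doubling dimension at most $D$.*

*Proof.* Take a ball of radius $r$ in the subset, containing at least two points, and the smallest set of the hierarchy that contains it. The ball has a point outside the part containing its center. So every part has diameter at most $r/2$. One point from each part meeting the ball gives the required cover. ∎

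**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all integers $D\ge1$, $k\ge2$, $p\ge1$ and all $0<\varepsilon\le\varepsilon_0$. There is a metric on $O(k\varepsilon^{-D})$ points, all of whose subsets have doubling dimension at most $D$, in which every $p$-pass algorithm needs*
$$\Omega\big(k(10^{-6}/\varepsilon)^D/p\big)$$
*bits on streams of length $O(k\varepsilon^{-D-1})$. The hidden constants are absolute.*

*Proof.* We first check the costs. The pair $\{a_i,b_j\}$ costs
$$19+\frac{\eta}{250}\Pr_t\big[\langle i,t\rangle=1,\ \langle j,t\rangle=0\big].$$
This is 19 if $i=j$. Otherwise it is $19+\eta/1000$, because distinct nonzero binary vectors are linearly independent.

Call $\{a_i\}_i\cup\{x_r\}_r$ and $\{b_i\}_i\cup\{x'_r\}_r$ the two *sides*. A set missing one side costs at least 300. A pair meeting both sides and containing a leaf costs at least 20: a center at $x_r$ charges the leaves of its side $9+l_r\ge10$, the other leaves pay at least 9, and the $c_t$ pay at least 1. Finally, $\{x_1,x_1'\}$ costs at most 22. Dividing all weights by 22 gives a gadget with $m=2^{Dh}-1$ and $\gamma=\eta/22000$.

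We next check Lemma 2. Each of the three copies of $T$ or $T\setminus\{0\}$ splits by successive blocks. Starting from $\{a_i\}_i$, of diameter $1/2$, add $x_1,x_2,x_3$ in turn. They join at distances $1,2,6$, and the resulting diameters are $1,3,8$. The other side is symmetric. The sides join at distance 100 into a set of diameter 112, which is at distance at least 250 from the $c_t$.

Place copies $t\ne t'$ of the gadget at uniform distance $L2^r$, where $L$ is large and $r$ is the position of the highest bit in which $t,t'$ differ. Place the extra point at a uniform distance of at least twice the resulting diameter. These steps add only binary splits satisfying Lemma 2.

Take $h=\lfloor\log_2(1/(352000\varepsilon))\rfloor$. Then $\varepsilon\le\gamma/16$ and $m\ge(\frac34 2^h)^D\ge(10^{-6}/\varepsilon)^D$. Lemma 1 completes the proof. ∎

For comparison, we verify that the coreset of [2] solves the same problem. The argument is that of [16, Lemma 3.7].

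**Proposition 4.** *The two-pass construction of [2], followed by exhaustive search on its output, gives a $(1+4\varepsilon)$-approximation with high probability. It uses $O(k(C/\varepsilon)^D\log^2n)$ words for an absolute constant $C$.*

*Proof.* With distances normalized as in [2], PLS+ returns $O(k\log n)$ points $F$. With high probability, its accumulated service cost $E$ satisfies $\nu_X(F)\le E\le\alpha\,\mathrm{opt}$, where $\alpha\ge1$ is a constant [2, Theorem 5 and its proof].

Set $R=E/n$. By [2, Lemma 6 and Theorem 8], the second pass returns a weighted set $F'\subseteq X$ of the stated size. It is weighted according to a map $\tau$ with
$$\delta(x,\tau(x))\le\frac{\varepsilon}{2\alpha}\big(R+\delta(x,F)\big).$$
Hence $|\nu_{F'}(S)-\nu_X(S)|\le\varepsilon\,\mathrm{opt}$ for all $S$.

If an optimal center $c$ serves $x$, then $\delta(c,\tau(c))\le\frac{\varepsilon}{2\alpha}(R+\delta(x,F)+\delta(x,c))$. Summing over $x$, replacing the optimal centers by their images costs at most $2\varepsilon\,\mathrm{opt}$. The claim follows. ∎

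## 3.3 A two-pass Euclidean algorithm

### 3.3.1 Pseudocode and description

Fix $d\ge2$, and assume $k\le n$ and $\varepsilon\le1/2$. The first pass builds a weighted set $Y$ that evaluates solutions. The second pass collects centers. For a cube $Q$, let $3Q$ and $5Q$ be its concentric dilates, and let $w(3Q)$ be the weight of $Y\cap3Q$.

**Algorithm 1.**

1. In the first pass, compute the set $Y$ of Lemma 5.
2. Find an optimal set $F\subseteq Y$ of at most $k$ centers for $Y$. Put $\Lambda=\nu_Y(F)/k$. If $\Lambda=0$, return $F$.
3. Take the cubes of a grid of side $2k\Lambda$ that lie within distance $2k\Lambda$ of $F$. Split any cube $Q$ of side $s$ into $2^d$ equal cubes as long as $s\,w(3Q)>\Lambda$.
4. For each final cube $Q$, with center $o$ and side $s$, define
$$H_Q(a)=\frac{|a-o|^2}{s^2}+\frac1\Lambda\sum_{y\in Y\cap3Q}w(y)\big(|a-y|-|o-y|\big),\qquad \varphi_Q(a)=\Big(\frac{a-o}{s},H_Q(a)\Big).$$
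5. Fix a $\sqrt\varepsilon$-net $\mathcal N$ of the sphere of radius $2d+1$ about the origin of $\mathbb R^{d+1}$, with $|\mathcal N|=O(\varepsilon^{-d/2})$. In the second pass, for each final cube $Q$ and each $v\in\mathcal N$, keep a point $a\in X\cap Q$ minimizing $|\varphi_Q(a)-v|$, if there is one.
6. Return a set of at most $k$ kept points minimizing $\nu_Y$.

Step 3 uses the radius of Mettu and Plaxton [18]. Step 5 is Dudley's construction [11], as used for $\varepsilon$-kernels [1, 6]. The main point is the choice of $H_Q$: its curvature dominates that of every cluster whose center lies in $Q$.

### 3.3.2 Analysis

The first lemma combines exponential grids and merge-and-reduce [13] with sampling inside cells, in the spirit of Chen [8].

**Lemma 5.** *One pass and $O(k\varepsilon^{-d/2}\log^{d/2+2}n)$ words suffice to compute $Y\subseteq X$, with positive integer weights summing to $n$, such that with probability at least $1-1/n$ every solution $S$ has $|\nu_Y(S)-\nu_X(S)|\le\varepsilon\nu_X(S)$.*

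*Proof.* We first reduce a multiset $P$ of at most $n$ stream points, with accuracy $\eta$. Take optimal centers $F_P\subseteq P$ and let $R=\nu_P(F_P)/|P|$. If $R=0$, keep $P$ with its multiplicities.

Otherwise, around each center, consider the ball of radius $R$ and the $O(\log n)$ dyadic annuli out to radius $nR$. Cut the region of outer radius $2^jR$ into $O(\eta^{-d/2})$ cells of diameter at most $\sqrt\eta\,2^jR/6$. Assign each point to a cell of its nearest center. If cell $i$ receives $w_i$ points, forming a set of diameter $\Delta_i$, then for every solution $S$,
$$W:=\sum_iw_i\Delta_i\le\tfrac12\sqrt\eta\,\nu_P(F_P)\le\sqrt\eta\,\nu_P(S).$$

Put $M=\lceil(k+2)\ln(2n)/\eta\rceil$. Divide cell $i$ into groups of $\max\{1,\lfloor W/(M\Delta_i)\rfloor\}$ points, with the last group possibly smaller. A cell with $\Delta_i=0$ forms one group. There are $O(k\eta^{-d/2}\log n)+2M=O(k\eta^{-d/2}\log n)$ groups. Keep a uniformly random point of each group, weighted by the group's size.

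The resulting estimate of $\nu_P(S)$ is unbiased. Each of its independent terms varies in an interval of length at most $W/M$, and these lengths sum to at most $W$. By Hoeffding's inequality, its relative error exceeds $\eta$ with probability at most $2e^{-2\eta M}$.

During the stream, merge and reduce any two summaries representing equally many points. Take $\eta=\varepsilon/(2\lceil\log_2n\rceil)$, and let $Y$ be the union of the $O(\log n)$ final summaries. Each point undergoes at most $\log_2n$ reductions. A union bound over at most $n$ reductions and $n^k$ solutions finishes the proof. ∎

**Lemma 6.** *There are $O(k\log n)$ final cubes. For each such cube $Q$, each $c\in X\cap Q$ and each $\xi\in\mathbb R^{d+1}$, some kept point $a\in Q$ satisfies*
$$\langle\xi,\varphi_Q(a)-\varphi_Q(c)\rangle\le\varepsilon|\xi|/2.$$

*Proof.* There are $O(k)$ initial cubes. No cube of side at most $\Lambda/n$ is split, so there are $O(\log n)$ levels. At each level, $O(k)$ cubes have $5Q\cap F\ne\emptyset$. For every other split cube, the points of $3Q$ contribute more than $\Lambda$ to $\nu_Y(F)=k\Lambda$. The sets $3Q$ of one level have bounded overlap, so there are $O(k)$ such cubes too.

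A final cube has $s\,w(3Q)\le\Lambda$, which gives $|\varphi_Q|\le2d$ on $Q$. Assume $|\xi|=1$, and let $z^*$ minimize $\langle\xi,\cdot\rangle$ on $\varphi_Q(X\cap Q)$. The point $v^*=z^*-t\xi$ lies on the sphere for some $t\ge1$. Choose $v\in\mathcal N$ within $\sqrt\varepsilon$ of it, and let $z$ be the lift of the point kept for $v$. Expanding $|v-z|^2\le|v-z^*|^2$ gives
$$2t\langle\xi,z-z^*\rangle\le2\sqrt\varepsilon\,|z-z^*|-|z-z^*|^2\le\varepsilon.\qquad∎$$

**Lemma 7.** *Let $S^*\subseteq X$ be a solution minimizing $\nu_Y$. Some set of at most $k$ kept points costs at most $(1+O(\varepsilon))\nu_Y(S^*)$ on $Y$.*

*Proof.* We have $\nu_Y(S^*)\le k\Lambda\le2\nu_Y(S^*)$. Consider a center $c\in S^*$ with nonempty cluster $P\subseteq Y$. Since weights are at least 1, $c$ is within $2k\Lambda$ of $F$. It therefore lies in a final cube $Q$, with center $o$ and side $s$.

Put $f(a)=\nu_P(\{a\})$ and $\lambda=f(c)+\Lambda$. Let $g_y$ be the unit vector in direction $c-y$, or zero if $y=c$, and let
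$$r_y(a)=|a-y|-|c-y|-\langle g_y,a-c\rangle\ge0.$$
The points of $P\setminus3Q$ are at distance at least $s$ from $c$, so their weight is at most $f(c)/s$. Hence $g=\sum_{y\in P}w(y)g_y$ satisfies $s|g|\le\lambda$. Applying (1) to those points gives
$$f(a)-f(c)\le\langle g,a-c\rangle+\lambda\Big(\frac{|a-c|^2}{s^2}+\frac1\Lambda\sum_{y\in Y\cap3Q}w(y)r_y(a)\Big).$$
The expression in parentheses equals $H_Q(a)-H_Q(c)-\langle g',a-c\rangle$, where
$$g'=\frac{2(c-o)}{s^2}+\frac1\Lambda\sum_{y\in Y\cap3Q}w(y)g_y,\qquad s|g'|\le\sqrt d+1.$$
Thus $f(a)-f(c)\le\lambda\langle\xi,\varphi_Q(a)-\varphi_Q(c)\rangle$, where $\xi=(s(g/\lambda-g'),1)$ has norm at most $\sqrt d+3$.

By Lemma 6, some kept point replaces $c$ at an additional cost $O(\varepsilon\lambda)$. The values $\lambda$ sum to at most $\nu_Y(S^*)+k\Lambda\le3\nu_Y(S^*)$. ∎

**Theorem 8.** *For fixed $d\ge2$ and $0<\varepsilon\le1/2$, two passes and $O(k\varepsilon^{-d/2}\log^{d/2+2}n)$ words suffice to find a $(1+\varepsilon)$-approximate solution in $\mathbb R^d$, with probability at least $1-1/n$.*

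*Proof.* Lemmas 5 and 7 give a ratio of $1+O(\varepsilon)$, and we rescale $\varepsilon$. If $\Lambda=0$, Lemma 5 gives $\nu_X(F)=0$. By Lemma 6, the second pass keeps only $O(k\varepsilon^{-d/2}\log n)$ points. ∎

## 3.4 The Euclidean lower bound

### 3.4.1 Description

We seek clients for which every center $a$ in a small ball has a partner $b(a)$, with the cost of $\{a,b(a)\}$ independent of $a$. Choosing the wrong partner should increase the cost quadratically. A grid of spacing about $\sqrt\varepsilon$ will then provide the candidates.

Let $e=e_d$, $a^0=e$, $b^0=-e$ and $q=d+2$. Let $\Gamma\subset e^\perp$ be the grid $\{-q,\dots,q\}^{d-1}$, scaled so that the average of $yy^{\mathsf T}$ is the projection onto $e^\perp$. Put $L_y=\sqrt{1+|y|^2}$. For small $\ell>0$ and $\sigma=\ell^2$, the clients form a measure with four parts:

- the **left star**, with weight 1 at each point $b^0\pm\sigma e_i$;
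- the **right star**, with weight $1\pm z_i$ at $a^0\pm e_i/4$;
- the **segments** $\{y+te:|t|\le\ell\}$, $y\in\Gamma$, with polynomial densities $\pi_y(t)$ of degree at most $q-2$;
- the **cloud**, a small bounded density $\rho$ on a ball $B(a^0,r)$.

The stars confine the centers. The segments couple them and cancel the Taylor expansion of the cost up to order $q$. The cloud cancels the remainder.

Let $\theta$ collect $z$ and the coefficients of the $\pi_y$. Let $A(a)$ be the cost of the right star when served by $a$. Served by $b=b^0+\sigma u$, the left star costs $\sigma K(u)$, where
$$K(u)=\sum_{i=1}^d\big(|u-e_i|+|u+e_i|\big).$$
Since $d\ge2$, the unique minimizer of $K$ is 0. Moreover, $K(0)=2d$ and $\nabla^2K(0)=2(d-1)I$.

The point $y+te$ is equidistant from $a$ and $b$ when $t$ equals
$$T_y=\frac{|a|^2-|b|^2-2\langle y,a-b\rangle}{2\langle e,a-b\rangle}.$$
Using oriented integrals, define
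$$\Psi(a,b)=\sum_{y\in\Gamma}\Big(\int_{-\ell}^{T_y}|y+te-b|\,\pi_y(t)\,dt+\int_{T_y}^{\ell}|y+te-a|\,\pi_y(t)\,dt\Big).$$
This function is smooth in $(a,b,\theta,\ell)$ for $(a,b,\ell)$ near $(a^0,b^0,0)$. It is the cost of the segments whenever all $|T_y|<\ell$. Finally, put
$$F(a,u)=A(a)+\Psi(a,b^0+\sigma u)+\sigma K(u).$$

### 3.4.2 Analysis

We first show that any smooth function is locally the cost function of a signed density.

**Lemma 9.** *Let $h$ be smooth near $a^0$, with all derivatives of orders $0,\dots,q$ vanishing there. For all $r,\kappa>0$, there are $r_1\in(0,r)$ and a function $\rho'$ supported in $B(a^0,r)$, with $|\rho'|\le\kappa$, such that*
$$\int|a-x|\rho'(x)\,dx=h(a)\qquad\text{for }|a-a^0|\le r_1.$$

*Proof.* First let $f$ be any smooth function on the closed ball $B_2$ of radius 2 about the origin, and let $\|f\|$ be its $C^{d+2}$ norm. Fix a smooth cutoff $\chi$ equal to 1 on $B_1$ and supported inside $B_2$.

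Away from the origin, the Fourier transform of $|x|$ is a nonzero multiple of $|\xi|^{-d-1}$ [12]. Define $Pf=c_d(-\Delta)^{(d+1)/2}(\chi f)$, with $c_d$ chosen to cancel this multiplier. For odd $d$, this is a differential operator. For even $d$, it is a multiple of $|x|^{1-d}*\Delta^{d/2+1}(\chi f)$. In both cases, integrating by parts for large $x$ if necessary,
$$|Pf(x)|\le C\|f\|(1+|x|)^{-2d-1}.$$
The difference $|\cdot|*Pf-\chi f$ has Fourier transform supported at 0, so it is a polynomial. The moments of $Pf$ of orders 0 and 1 vanish, and its second absolute moment is finite. By (1) and convexity, the polynomial tends to zero at infinity. It is therefore zero.

Let $P_Rf$ be $Pf$ truncated to $B_R$, and let $Ef$ be the restriction of $|\cdot|*(Pf-P_Rf)$ to $B_2$. For a large constant $R$, the function $Ef$ is smooth and $\|Ef\|\le CR^{-d}\|f\|\le\|f\|/2$. On $B_1$ we have $|\cdot|*P_Rf=f-Ef$. Hence
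$$\tilde\rho=\sum_{j\ge0}P_RE^jf$$
is supported in $B_R$, is bounded by $2C\|f\|$, and satisfies $|\cdot|*\tilde\rho=f$ on $B_1$.

Apply this to $f(v)=h(a^0+r_1v)$, for which $\|f\|=O(r_1^{d+3})$. The density $\rho'(x)=r_1^{-d-1}\tilde\rho((x-a^0)/r_1)$ has size $O(r_1^2)$ and support radius $Rr_1$. Take $r_1$ small. ∎

Write $J(f)$ for the vector of Taylor coefficients of $f$ at $a^0$ of orders $1,\dots,q$.

**Lemma 10.** *There are $c>0$ and a parameter $\theta^*$, with $z=0$ and all $\pi_y(0)>0$, such that the following hold in a neighborhood of $(a,\theta,\ell)=(a^0,\theta^*,0)$.*

*(a) There are functions $u(a)$ and $G(a)$, smooth in $(a,\theta,\ell)$, with $|u(a)|\le1/2$, $F(a,u(a))=G(a)$, and*
$$F(a,u)\ge G(a)+c\sigma|u-u(a)|^2\qquad\text{for all }|u|\le1.$$

*(b) $|u(a)-u(a')|\ge|a-a'|$.*

*(c) For all small $\ell$ and small vectors $j$, there is a parameter $\theta(\ell,j)$ for which $J(G)=j$. It is continuous in $(\ell,j)$, and $\theta(0,0)=\theta^*$.*

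*Proof.* **Choice of $\theta^*$.** Set $\ell=0$, $b=b^0$ and $a=a^0+v$. Then $T_y=\langle e-y,v\rangle/2+O(|v|^2)$, and
$$|y+te-b^0|-|y+te-a|=(t-T_y)\big(2/L_y+O(|v|+|t|)\big).$$
The monomial $t^i$ in $\pi_y$ therefore contributes to $\Psi(a,b^0)$ the amount
$$-\frac{2}{L_y(i+1)(i+2)}\Big(\frac{\langle e-y,v\rangle}{2}\Big)^{i+2}+O(|v|^{i+3}).\tag{2}$$

For $i\le q$, the powers $\langle e-y,v\rangle^i$, $y\in\Gamma$, span the homogeneous polynomials of degree $i$. Indeed, applying a functional that annihilates them gives a polynomial in $y$ of degree at most $i$ that vanishes on $\Gamma$. This polynomial is zero, so the functional vanishes on every monomial.

Also $\nabla A(a^0)=-2z$. The affine map $\theta\mapsto J(A+\Psi(\cdot,b^0))$ is thus block triangular with surjective diagonal blocks, and hence is onto.

Choose $z=0$, so that the quadratic term of $A$ is $4(d-1)|v|^2$. The average of $(e-y)(e-y)^{\mathsf T}$ is $I$. By (2), setting $\pi_y(0)=16(d-1)L_y/|\Gamma|$ cancels this term. Choose the higher coefficients successively to cancel orders $3,\dots,q$. This defines $\theta^*$.

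**Part (a).** Write $\Psi(a,b^0+\sigma u)=\Psi(a,b^0)+\sigma\Phi(a,u)$, where
$$\Phi(a,u)=\int_0^1\langle\nabla_b\Psi(a,b^0+s\sigma u),u\rangle\,ds,\qquad \nabla_b\Psi=\sum_y\int_{-\ell}^{T_y}\frac{b-y-te}{|b-y-te|}\,\pi_y(t)\,dt.$$
The function $\Phi$ is smooth in all parameters and vanishes when $a=a^0$ and $\ell=0$. Nearby, $K+\Phi$ is thus a $C^2$-small perturbation of $K$ on the unit ball. Since $K$ has a unique, nondegenerate minimum, $K+\Phi$ has a unique minimizer $u(a)$ near 0, with uniform quadratic growth. The implicit function theorem makes $u(a)$ smooth. Set
$$G(a)=A(a)+\Psi(a,b^0)+\sigma\big(K(u(a))+\Phi(a,u(a))\big).$$

**Part (b).** At $(a^0,\theta^*,0)$,
$$\partial_a\nabla_b\Psi=\sum_y\frac{\pi_y(0)}{2L_y}(-e-y)(e-y)^{\mathsf T}=8(d-1)(I-2ee^{\mathsf T}).$$
Differentiating $\nabla K+\nabla_u\Phi=0$ shows that the Jacobian of $u(a)$ there is $-4(I-2ee^{\mathsf T})$, four times an orthogonal matrix. Continuity gives (b) on a small ball.

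**Part (c).** At $\ell=0$ we have $G=A+\Psi(\cdot,b^0)$. So $J(G)$ vanishes at $(\theta^*,0)$ and has surjective derivative in $\theta$. Apply the implicit function theorem. ∎

Let $\nu$ denote cost with respect to the client measure. Let $\mathcal L$ be the union of the closed balls $B(a^0,r)$ and $B(b^0,\sigma)$, the right star and the segments. Call a pair *regular* if it has one point in $B(a^0,r)$ and one in the interior of $B(b^0,\sigma)$.

**Lemma 11.** *The parameters can be fixed, with all weights and densities nonnegative, so that for some positive constants $\mu,r_1,c_1,V_0$:*

*(a) if $|a'-a^0|<r_1$ and $b'=b^0+\sigma u(a')$, then $\nu(\{a',b'\})=V_0$, and for all $a\in B(a^0,r)$,*
$$\nu(\{a,b'\})\ge V_0+\tfrac\mu2|a-a'|^2;$$

*(b) every nonempty set of at most two points of $\mathcal L$ that is not a regular pair costs at least $V_0+c_1$;*

*(c) some pair of star points costs less than $0.9d$, and every single point costs more than $3d$;*

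*(d) $2d\int\rho(x)/|x-a|\,dx\le\mu/256$ for all $a$.*

*Proof.* Consider first the limit in which $\ell$, $r$ and the mass of the cloud tend to zero, and $\theta\to\theta^*$. The clients become weight $2d$ at $b^0$ together with the right star with unit weights. The set $\mathcal L$ becomes $\{a^0,b^0,a^0\pm e_i/4\}\cup\Gamma$.

In this limit, $\{a^0,b^0\}$ costs $d/2$, and every other set of at most two points costs more:

- a set without $b^0$ costs at least $2d$;
- the point $b^0$, alone or with a point of $\Gamma$, costs at least $3d/2$;
- the point $b^0$ with a point of the right star costs $K(e_1)/4$, which lies in $(d/2,\,0.71d)$.

Every single point costs at least $3.5d$. By continuity, for sufficiently small parameters we have (c). We also have a fixed gap between the pairs with one point in each ball and all other sets.

Fix $\ell>0$ small enough for these conclusions and for Lemma 10, with $\theta$ near $\theta(\ell,0)$. We may assume that the star weights and segment densities are positive. Put $\mu=c\sigma$. We now choose the remaining parameters in order.

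*The radius $r$.* For $a\in B(a^0,r)$ and $|u|\le1$, we have $T_y=O(r+\ell^2)$. Thus, with $\ell$ small and $r\le1/2$ small in terms of $\ell$, all $|T_y|<\ell$ and
$$\nu(\{a,b^0+\sigma u\})=F(a,u)+U(a),\qquad U(a)=\int|a-x|\rho(x)\,dx.$$
At $\theta(\ell,0)$, the Hessian of $G$ vanishes at $a^0$. Shrink $r$ so that $\|\nabla^2G\|\le\mu/2$ on $B(a^0,r)$ for all $\theta$ in a neighborhood $\Theta$ of $\theta(\ell,0)$.

*The parameter $\theta$.* The function $U_1(a)=\int_{B(a^0,r)}|a-x|\,dx$ is smooth inside the ball. Choose $\kappa>0$ so small that $\theta:=\theta(\ell,-\kappa J(U_1))$ lies in $\Theta$, and that every density $0\le\rho\le2\kappa$ on the ball has small mass and satisfies (d). This is possible because $1/|x|$ is locally integrable for $d\ge2$.

*The cloud.* Now $J(G+\kappa U_1)=0$. Put $V_0=(G+\kappa U_1)(a^0)$, and apply Lemma 9 to $h=V_0-G-\kappa U_1$. The density $\rho=\kappa\mathbf 1_{B(a^0,r)}+\rho'$ takes values in $[0,2\kappa]$, and
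$$G+U=V_0\qquad\text{on }B(a^0,r_1).$$

The function $U$ is $C^2$, and (d) gives $\|\nabla^2U\|\le\mu/2$. Expanding $G+U$ about any $a'$ with $|a'-a^0|<r_1$, we obtain
$$(G+U)(a)\ge V_0-\tfrac\mu2|a-a'|^2\qquad\text{on }B(a^0,r).$$
Together with Lemma 10(a,b), this proves (a).

For (b), only pairs with $a\in B(a^0,r)$ and $|u|=1$ remain. By Lemma 10(a), they cost at least $V_0-\mu r^2/2+\mu/4\ge V_0+\mu/8$. ∎

It remains to make the clients finite, without letting any of them substitute for a candidate.

**Theorem 12.** *For every fixed $d\ge2$ there is $\varepsilon_d>0$ such that, for all $k\ge2$, $p\ge1$ and $0<\varepsilon\le\varepsilon_d$, every $p$-pass algorithm in $\mathbb R^d$ needs*
$$\Omega(k\varepsilon^{-d/2}/p)$$
*bits. This holds for streams of length $O(k\varepsilon^{-d-1})$ drawn from a fixed set of $O(k\varepsilon^{-d})$ points.*

*Proof.* Fix the measure of Lemma 11 and a small $H>0$. Replace each segment by atoms at spacing at most $H^3$, which changes every cost by $O(H^3)$.

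Cut the cloud by a grid of side $H$, and move the mass of each cube to its centroid $\bar x$. This changes every cost by $O(H)$. For a regular pair, the cloud is served by its point $a\in B(a^0,r)$, and a better bound holds. Let $g$ be the unit vector in direction $\bar x-a$, or zero if $\bar x=a$. The cost of the cube decreases by the integral against $\rho$ of
$$|x-a|-\langle g,x-a\rangle\in\Big[0,\ \frac{2|x-\bar x|^2}{|x-a|}\Big].$$
Here we used $\big|\frac v{|v|}-\frac{v'}{|v'|}\big|\le2|v-v'|/|v|$. Since $|x-\bar x|^2\le dH^2$, Lemma 11(d) shows that for small $H$, the total error for a regular pair is at most $\mu H^2/128$.

For each grid cube in the interior of $B(a^0,r_1)$, consider the concentric cube of side $H/2$. One of its corners is at distance at least $H/4$ from the cube's atom, if it has one. Choose such a corner as $a_i$, and put $b_i=b^0+\sigma u(a_i)$. This gives $m=\Theta(H^{-d})$ pairs. Each $a_i$ is at distance at least $H/4$ from all cloud atoms and all other $a_j$. The $b_i$ are distinct, and none is a client.

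By Lemma 11(a), each pair $\{a_i,b_i\}$ costs at most $V_0+\mu H^2/128$. Every other regular pair of these points costs at least
$$V_0+\mu H^2/32-\mu H^2/128.$$
By Lemma 11(b), every remaining set of at most two points costs at least $V_0+c_1-O(H)$.

Divide all weights by $d$. Lemma 11(c) gives (G3), so we have a gadget with $\gamma=\mu H^2/(64d)$. It has bounded diameter, bounded total weight and $O(H^{-d}+H^{-3})$ clients. Choose $H=\Theta(\sqrt\varepsilon)$ so that $\gamma=16\varepsilon$, and apply Lemma 1 to distant translates of the gadget. ∎

# Chapter 4. Conclusions

With at least two centers, chosen from the stream, the exponent $D$ in the two-pass algorithm of [2] is optimal for any constant number $p\ge2$ of passes. In Euclidean space of fixed dimension $d\ge2$, the optimal exponent is $d/2$. In doubling metrics of large dimension, finding near-optimal centers thus takes far more memory than the size of a coreset that evaluates them.

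We have not determined the logarithmic factors, the best constant in the base $c/\varepsilon$, or the exact dependence on a growing number of passes. The Euclidean constants depend on $d$ in a way that we did not estimate. Our algorithm uses exhaustive search, and we have not evaluated it experimentally. It is also open whether linear dependence on $k$ with exponent $d/2$ is possible in every $d$-dimensional normed space, since Lemma 7 uses the Euclidean inequality (1).
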